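# Duality for Control-Approximation Problems of Location Type with Discontinuous Gauges

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sum of powers of gauge distances between control and state variables is minimized under cone constraints in Hausdorff locally convex spaces. For this problem Wanka and Krallert stated strong duality under the Slater condition. Their assertion is correct for continuous gauges. It is shown to fail for gauges which are only lower semicontinuous, even for Fermat's problem with three points.

In a problem of location type the discontinuous gauges act on linear combinations of free variables, up to finite-dimensional terms. For this class, the gauges for which the assertion holds are characterized. Strictly feasible distance constraints are admitted, although their cones may have empty interior.

For a reflection-invariant family of equivalent gauges, the multifacility problems with linear terms and a fixed exponent $1<\alpha<\infty$ are all free of a duality gap if and only if the generalized Cauchy-Schwarz inequality has a certain bilinear extension. For unconstrained multifacility problems with one symmetric gauge, a common exponent and no linear terms, the worst ratio of primal to dual value is a power of a Lipschitz extension constant.

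**Keywords:** Control-approximation problems, location problems, gauges, duality, local reflexivity, Lipschitz extension

**AMS subject classification:** Primary 49N15, 90B85, secondary 46B07, 90C25

## 1. Introduction

This paper deals with the control-approximation problem of Wanka and Krallert [21]. There $n$ control variables and $m$ state variables lie in Hausdorff locally convex spaces, and their distances are measured by gauges of closed, convex and absorbent sets. The main result [21: Theorem 2] asserts that a finite infimum and the Slater condition imply strong duality, with continuous linear functionals as dual variables.

Such gauges are lower semicontinuous, but they need not be continuous. Examples are the maximum norm under pointwise convergence and the $L^1$-norm under convergence of distributions. The proof in [21] uses continuity of the infimum function, whereas the Slater condition controls only the perturbations of the constraints. The proof is valid for continuous gauges, and Example 3 below shows that the theorem fails in its stated generality. So it has to be asked how far beyond continuous gauges the theorem extends.

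Many regularity conditions for convex programs are known. Generalized interior-point conditions in Banach and Fréchet spaces are treated in [1, 23], but in these spaces every gauge of the above kind is continuous. Conditions using the quasi-relative interior are given in [4, 7]. Closedness conditions and related criteria [3, 5, 13] characterize duality for one problem together with its perturbations. They leave open for which gauges the required closedness holds. Later work on location duality with gauges [20, 22] is set in finite-dimensional or Fréchet spaces.

The purpose of this paper is to prove the following assertions.

- For problems of location type, Theorem 2 gives necessary and sufficient conditions on the gauges for strong duality and, apart from a critical case, for a zero duality gap. The class contains all problems of [21] with continuous gauges. The Slater condition is weakened for distance constraints.
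- For comparable gauges, Theorem 3 shows that the classical multifacility problems with linear terms already decide the second condition, and expresses it by one bilinear form.
- For multifacility problems without linear terms, Theorem 4 finds the best factor in approximate duality. This is done for each comparable family and, for one symmetric gauge, uniformly over all spaces.

Several ideas come from Banach space theory. Condition (L) below is a version for gauges of the local duality of González and Martínez-Abejón [10, 11]. For one complete norm, the equivalence of (i) and (iii) in Theorem 3 is essentially theirs. The new point there is the equivalence with location duality. The averaging in Lemma 2 is the invariant-mean proof of Lindenstrauss' linearization theorem [16], [2: Chapter 7]. The passage between weighted distance sums and Lipschitz extensions has a precedent in [17]. For enlarged multiplier spaces and bidual relaxations see also [6, 15].

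Section 2 formulates the problem, Section 3 treats the gauges and Section 4 the dual problem. The duality assertions are proved in Section 5.

Some notation is needed. All spaces are real. The algebraic and topological duals of $E$ are $E'$ and $E^*$, and $K^*$ is the topological dual cone of $K$. Two consequences of the Hahn-Banach theorem are used.

**(H1)** If a convex function $N$ on a vector space is finite at $0$ and less than $+\infty$ on an absorbent set, then $N\ge N(0)+p$ for some linear functional $p$.

**(H2)** If finitely many real convex functions on a vector space are nowhere simultaneously less than $\delta$, then some convex combination of them is everywhere at least $\delta$ (cf. [9]).

## 2. The control-approximation problem

The problem of [21] has controls $x_j\in K_{X_j}$, states $a_i\in W_i$ and auxiliary variables $v_j\in K_{V_j}$. They are collected in a vector $u=(x,a,v)$, which ranges over a closed convex subset $Q$ of the product space $U$. The differences $S_{ji}x_j-a_i$ and $T_{lj}x_l-x_j$ are written as $\Lambda_\nu u\in E_\nu$, with $\nu$ in a finite set $I$. The inequalities $A_{ij}a_i+B_{ij}x_j+C_{ij}v_j+f_{ij}\le 0$ are combined into $Bu+f\in -K$. Then the problem reads

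$$
\inf_{u\in Q,\ Bu+f\in-K}S(u),\qquad S(u)=\sum_{\nu\in I}\varphi_\nu\big(\gamma_\nu(\Lambda_\nu u)\big)+\langle l^*,u\rangle. \tag{P}
$$

All spaces are Hausdorff and locally convex. The maps $\Lambda_\nu$, $B:U\to Z$ and $l^*$ are linear and continuous, $K\subseteq Z$ is a closed convex cone, and $\gamma_\nu$ is a gauge on $E_\nu$. Further, $\varphi_\nu(t)=(\lambda_\nu t)^{\alpha_\nu}$ with $\lambda_\nu>0$ and $\alpha_\nu\ge1$. Terms of weight zero are omitted.

The exponent $\alpha_\nu=\infty$ is also admitted. It means that $\varphi_\nu(t)=0$ for $\lambda_\nu t\le1$ and $\varphi_\nu(t)=+\infty$ otherwise. Such a term is a distance constraint. In the form of [21] it is described by the cone $\operatorname{epi}\gamma_\nu$, which has empty interior if $\gamma_\nu$ is discontinuous.

Problem (P) is called a *Slater problem* if $\inf(\mathrm P)$ is finite and some $\bar u\in Q$ satisfies

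$$
B\bar u+f\in\operatorname{int}(-K),\qquad \lambda_\nu\gamma_\nu(\Lambda_\nu\bar u)<1\quad\text{whenever }\alpha_\nu=\infty. \tag{2.1}
$$

For finite exponents this is the hypothesis of [21: Theorem 2]. Unconstrained problems are included through the trivial constraint $-1\le0$.

Now let $\mathcal G$ be a family of gauges on a space $E$. Problem (P) is *of location type* with respect to $\mathcal G$ if $U=E^s\times U_0$, $Q=E^s\times Q_0$ with $s\ge0$, and $I$ splits into sets $I_0$ and $I_1$ as follows.

- For $\nu\in I_0$ the gauge $\gamma_\nu$ is continuous, and $\Lambda_\nu$ is arbitrary.
- For $\nu\in I_1$ one has $E_\nu=E$, $\gamma_\nu\in\mathcal G$ and
$$
\Lambda_\nu u=\sum_{t=1}^s c_{\nu t}y_t+\Theta_\nu u,\qquad u=(y_1,\dots,y_s,u_0). \tag{2.2}
$$
Here $c_{\nu t}\in\mathbb R$, and the continuous linear map $\Theta_\nu$ sends $Q$ into a finite-dimensional subspace of $E$.

The data $B,f,K,l^*$ are not restricted. The problem is *non-critical* if its infimum stays finite when the weights $\lambda_\nu$ with $\nu\in I_1$ and $\alpha_\nu=1$ are multiplied by some $\theta\in(0,1)$. A Slater problem is non-critical if $l^*=0$, and also if $\alpha_\nu>1$ for all $\nu\in I_1$.

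The basic special case is the *multifacility problem* with fixed points $a_1,\dots,a_m\in E$:

$$
\inf_{x\in E^n}\ \sum_\nu\big[\lambda_\nu\gamma_\nu(\Delta_\nu x)\big]^\alpha+\sum_{j=1}^n\langle l_j^*,x_j\rangle. \tag{M}
$$

Here $1\le\alpha<\infty$, $\gamma_\nu\in\mathcal G$, and each difference $x_j-a_i$ or $x_l-x_j$ $(l<j)$ occurs at most once among the $\Delta_\nu x$. Problem (M) is called *pure* if all $l_j^*$ vanish.

## 3. Gauges

As in [21], a gauge $\gamma$ on $E$ is the Minkowski functional of a closed, convex and absorbent set $G$. Its dual gauge is $\gamma^*(p)=\sup_{x\in G}\langle p,x\rangle$ for $p\in E'$. Thus $\gamma^*(p)\le c$ means $p\le c\gamma$, and $\gamma^*(p)=0$ only for $p=0$.

For a family $\mathcal G$ and $\varepsilon\ge0$ the following condition is introduced.

**(L$_\varepsilon$)** Let $p_1,\dots,p_r\in E'$ and $\gamma_1,\dots,\gamma_r\in\mathcal G$ satisfy $p_k\le\gamma_k$, and let $H\subseteq E$ be a finite-dimensional subspace. Then there are $\bar p_k\in E^*$ with $\bar p_k\le(1+\varepsilon)\gamma_k$ and $\bar p_k=p_k$ on $H$, such that

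$$
\sum_kc_k\bar p_k=\sum_kc_kp_k\quad\text{for all }c\in\mathcal N:=\Big\{c\in\mathbb R^r\ \Big|\ \sum_kc_kp_k\in E^*\Big\}. \tag{3.1}
$$

Condition **(L)** means that (L$_\varepsilon$) holds for every $\varepsilon>0$. Continuous gauges satisfy (L$_0$) with $\bar p_k=p_k$. So do the following families, whose non-zero members are in general discontinuous.

**Example 1.** Let $\Omega$ be a compact Hausdorff space, and let $E=C(\Omega)$ carry the topology of pointwise convergence. Then $E^*$ consists of the finitely supported measures. The gauges

$$
\gamma(x)=\max_{t\in\Omega}\max\{bx(t),-b'x(t)\}\qquad(b,b'\ge0)
$$

satisfy (L$_0$).

Indeed, each $p_k$ is a Radon measure, and $\gamma_k^*(p_k)$ depends only on the masses of its positive and negative parts. Write $p_k=h_k\mu$ with $\mu=\sum_k|p_k|$. The measures $\sum_kc_kp_k$ with $c\in\mathcal N$ are carried by one finite set $\Omega_0$. After a change on a null set, their densities $\sum_kc_kh_k$ vanish outside $\Omega_0$.

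By Richter's theorem [19], the integrals of finitely many integrable functions can be reproduced by a non-negative measure with finite support. Apply this on $\Omega\setminus\Omega_0$ to the functions $h_k^\pm$ and $h_ka$, with $a$ in a basis of $H$. If $\mu'$ is the resulting measure, then $\bar p_k=h_k(\mu|_{\Omega_0}+\mu')$ has the required properties.

**Example 2.** Let $E=L^1[0,1]$ carry the weak topology defined by the simple functions. The gauges $\gamma(x)=\int(bx^++b'x^-)$ with $b,b'\ge0$ satisfy (L$_0$).

Here $p_k\le\gamma_k$ means $-b_k'\le p_k\le b_k$ almost everywhere. Choose a finite partition on whose cells all simple functions $\sum_kc_kp_k$ with $c\in\mathcal N$ are constant. On each cell, $(p_1,\dots,p_r)$ takes values in the polytope given by these bounds and constants. By the bang-bang principle [8], some function with values in the vertices has the same integrals against a basis of $H$. Its components define the $\bar p_k$.

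A non-empty family $\mathcal G$ is called *comparable* if it contains $\gamma(-\,\cdot)$ together with $\gamma$, and if any two members satisfy $\gamma\le c\gamma'$ for some $c$. A single symmetric gauge forms such a family.

For comparable $\mathcal G$, regard $E$ as a subspace of $(E^*)'$ and put

$$
\hat\gamma(z)=\sup\{\langle p,z\rangle\mid p\in E^*,\ p\le\gamma\}\qquad\big(z\in(E^*)'\big).
$$

The bipolar theorem gives $\hat\gamma=\gamma$ on $E$. The sets

$$
E^\sharp=\{p\in E'\mid\gamma^*(p)<\infty\},\qquad F=E^\sharp\cap E^*,\qquad \hat E=\{z\mid\hat\gamma(z)<\infty\}
$$

are vector spaces and do not depend on $\gamma\in\mathcal G$. The generalized Cauchy-Schwarz inequality $\langle p,z\rangle\le\gamma^*(p)\hat\gamma(z)$ holds on $E^\sharp\times E$ and on $F\times\hat E$.

For $\kappa\ge1$, a *$\kappa$-pairing* is a bilinear form $\beta$ on $E^\sharp\times\hat E$ which agrees with $\langle\cdot,\cdot\rangle$ on $E^\sharp\times E$ and satisfies

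$$
\beta(p,z)\le\kappa\,\gamma^*(p)\,\hat\gamma(z)\qquad(\gamma\in\mathcal G). \tag{3.2}
$$

It is *two-sided* if it also agrees with $\langle\cdot,\cdot\rangle$ on $F\times\hat E$.

## 4. The dual problem

Put $\varphi_\nu^*(\tau)=\sup_{t>0}(\tau t-\varphi_\nu(t))$ for $0\le\tau<\infty$, and $\varphi_\nu^*(\infty)=\infty$. For $1<\alpha_\nu<\infty$ this gives

$$
\varphi_\nu^*(\tau)=(\alpha_\nu-1)\Big(\frac{\tau}{\alpha_\nu\lambda_\nu}\Big)^{\alpha_\nu/(\alpha_\nu-1)}.
$$

For $\alpha_\nu=\infty$ it gives $\tau/\lambda_\nu$. For $\alpha_\nu=1$ it gives $0$ if $\tau\le\lambda_\nu$ and $+\infty$ otherwise. Since $\{\gamma_\nu\le t\}=tG_\nu$ for $t>0$,

$$
\sup_{y\in E_\nu}\big[\langle p,y\rangle-\varphi_\nu(\gamma_\nu(y))\big]=\varphi_\nu^*(\gamma_\nu^*(p))\qquad(p\in E_\nu'). \tag{4.1}
$$

The dual problem is

$$
\sup_{p_\nu\in E_\nu^*,\ q\in-K^*}R(p,q),\qquad R(p,q)=\inf_{u\in Q}w(u)-\langle q,f\rangle-\sum_\nu\varphi_\nu^*(\gamma_\nu^*(p_\nu)), \tag{P*}
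$$

where

$$
w(u)=\langle l^*,u\rangle+\sum_\nu\langle p_\nu,\Lambda_\nu u\rangle-\langle q,Bu\rangle.
$$

This is the dual problem of [21]. To see it, substitute $p_\nu=\alpha_\nu\lambda_\nu p_\nu^*$ for finite exponents and evaluate the infimum over the cones $K_{X_j}$ and $K_{V_j}$. For a distance constraint, the scalar component of its multiplier has been eliminated.

For problem (M) write

$$
\sum_\nu\langle p_\nu,\Delta_\nu x\rangle=\sum_j\langle D_jp,x_j\rangle+b(p), \tag{4.2}
$$

where $D_jp$ is a signed sum of the $p_\nu$ and $b(p)=\sum_\nu\langle p_\nu,\Delta_\nu0\rangle$. The dual problem becomes

$$
\sup\Big\{b(p)-\sum_\nu\varphi_\nu^*(\gamma_\nu^*(p_\nu))\ \Big|\ p_\nu\in E^*,\ D_jp+l_j^*=0\text{ for all }j\Big\}. \tag{M*}
$$

For comparable $\mathcal G$ and $z\in\hat E^n$ put

$$
\hat S_\kappa(z)=\sum_\nu\big[\kappa\lambda_\nu\hat\gamma_\nu(\Delta_\nu z)\big]^\alpha+\sum_j\langle l_j^*,z_j\rangle.
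$$

**Lemma 1.** *Let $\mathcal G$ be comparable. Then $\sup(\mathrm M^*)\le\hat S_1(z)$ for all $z\in\hat E^n$. If (M) is pure, equality holds for some $z$.*

**Proof.** For continuous $p_\nu$, identity (4.2) remains true on $((E^*)')^n$. Hence a dual feasible $p$ satisfies

$$
b(p)=\sum_\nu\langle p_\nu,\Delta_\nu z\rangle+\sum_j\langle l_j^*,z_j\rangle.
$$

If its dual value is finite, then $p_\nu\in F$. The Cauchy-Schwarz inequality and the inequality $\tau t-\varphi_\nu^*(\tau)\le\varphi_\nu(t)$ give the first assertion.

Let (M) be pure. On the range of $D=(D_j):F^I\to F^n$ consider the concave function

$$
\chi(\omega)=\sup\Big\{b(p)-\sum_\nu\varphi_\nu^*(\gamma_\nu^*(p_\nu))\ \Big|\ p\in F^I,\ Dp=\omega\Big\}.
$$

It exceeds $-\infty$ on an absorbent set, and $\chi(0)=\sup(\mathrm M^*)$ is finite. By (H1) there are $z_j\in(E^*)'$ with $\chi(\omega)+\sum_j\langle\omega_j,z_j\rangle\le\chi(0)$. By (4.2),

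$$
\sum_\nu\big[\langle p_\nu,\Delta_\nu z\rangle-\varphi_\nu^*(\gamma_\nu^*(p_\nu))\big]\le\sup(\mathrm M^*)\qquad(p\in F^I).
$$

The supremum of the left side is $\sum_\nu[\lambda_\nu\hat\gamma_\nu(\Delta_\nu z)]^\alpha$. In particular, all $\Delta_\nu z$ lie in $\hat E$. Applying a linear projection of $(E^*)'$ onto $\hat E$ to the $z_j$ leaves these differences unchanged and yields the required point. ∎

## 5. Duality assertions

First, weak duality is recorded together with the standard fact that optimal multipliers exist in the algebraic duals.

**Theorem 1.** *For every feasible $u$, all $p_\nu\in E_\nu'$ and all $q\in-K^*$ one has $S(u)\ge R(p,q)$. For a Slater problem there are $p_\nu\in E_\nu'$ and $q\in-K^*$ with $R(p,q)=\inf(\mathrm P)$. They satisfy $\gamma_\nu^*(p_\nu)<\infty$, so $p_\nu$ is continuous whenever $\gamma_\nu$ is.*

**Proof.** Weak duality follows from (4.1) and $\langle q,Bu+f\rangle\ge0$. For a Slater problem consider the convex function

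$$
N(y,z)=\inf\Big\{\sum_\nu\varphi_\nu(\gamma_\nu(\Lambda_\nu u+y_\nu))+\langle l^*,u\rangle\ \Big|\ u\in Q,\ z-Bu-f\in K\Big\}.
$$

By (2.1) it satisfies the assumptions of (H1). Thus $N(y,z)\ge\inf(\mathrm P)+\sum_\nu\langle p_\nu,y_\nu\rangle+\langle q,z\rangle$ with linear $p_\nu$ and $q$. Since $N(0,z)\le S(\bar u)$ near $z=0$, the functional $q$ is continuous. For $u\in Q$, $h_\nu\in E_\nu$ and $k\in K$ it follows that

$$
\sum_\nu\big[\varphi_\nu(\gamma_\nu(h_\nu))-\langle p_\nu,h_\nu\rangle\big]+w(u)-\langle q,f+k\rangle\ge\inf(\mathrm P).
$$

Taking the infimum gives $q\in-K^*$ and $R(p,q)\ge\inf(\mathrm P)$. In particular, all $\gamma_\nu^*(p_\nu)$ are finite. ∎

The next theorem extends [21: Theorem 2], whose version for continuous gauges is the case $I_1=\emptyset$.

**Theorem 2.** *Let $\mathcal G$ be any family of gauges on a Hausdorff locally convex space $E$.*

*(a) The assertion $\inf(\mathrm P)=\max(\mathrm P^*)$ holds for every Slater problem of location type if and only if $\mathcal G$ satisfies* (L$_0$).

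*(b) The assertion $\inf(\mathrm P)=\sup(\mathrm P^*)$ holds for every non-critical Slater problem of location type if and only if $\mathcal G$ satisfies* (L).

**Proof.** *Sufficiency.* Assume (L$_\varepsilon$) and take $(p,q)$ from Theorem 1. Let $H$ be a finite-dimensional subspace containing $\Theta_\nu(Q)$ for all $\nu\in I_1$. It also contains $\Theta_\nu(E^s\times\{0\})$, so $p_\nu\circ\Theta_\nu$ is continuous on $E^s\times\{0\}$. The functional $w$ is bounded below on $Q$ and therefore vanishes on this subspace. By (2.2), the functionals

$$
\sum_{\nu\in I_1}c_{\nu t}p_\nu\qquad(t=1,\dots,s) \tag{5.1}
$$

are continuous.

Apply (L$_\varepsilon$) to the non-zero $p_\nu$ with $\nu\in I_1$, each divided by $\gamma_\nu^*(p_\nu)$. This gives $\bar p_\nu\in E^*$ which agree with $p_\nu$ on $H$, have the same sums (5.1), and satisfy

$$
\gamma_\nu^*(\bar p_\nu)\le(1+\varepsilon)\gamma_\nu^*(p_\nu). \tag{5.2}
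$$

For the other indices put $\bar p_\nu=p_\nu$. The replacement does not change $w$ on $Q$. For $\varepsilon=0$ it follows that $R(\bar p,q)\ge R(p,q)=\inf(\mathrm P)$, which proves sufficiency in (a).

For (b), let $v(\theta)$ be the infimum after the weights with $\nu\in I_1$ and $\alpha_\nu=1$ have been multiplied by $\theta$. The function $v$ is concave and finite near $1$, hence continuous at $1$. Fix $\theta<1$ close to $1$ and apply the above construction to the modified problem, with $(1+\varepsilon)\theta\le1$.

For the modified terms, (5.2) gives $\gamma_\nu^*(\bar p_\nu)\le\lambda_\nu$, so $\varphi_\nu^*(\gamma_\nu^*(\bar p_\nu))=0$ for the original weights. For the other $\nu\in I_1$ the function $\varphi_\nu^*$ is finite and continuous on $[0,\infty)$. Letting $\varepsilon\downarrow0$ gives $\sup(\mathrm P^*)\ge v(\theta)$. Now let $\theta\uparrow1$.

*Necessity.* Let $p_k,\gamma_k,H$ be given as in (L$_\varepsilon$), and let $c^1,\dots,c^s$ be a basis of $\mathcal N$. Take one control $u=(y,h)\in E^s\times H^r$ and $r$ states fixed at $0\in E$. Put

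$$
\Lambda_ku=\sum_tc_k^ty_t+h_k,\qquad l^*=-\sum_kp_k\circ\Lambda_k.
$$

By the definition of $\mathcal N$, the functional $l^*$ is continuous. The unconstrained problem with objective

$$
(1+\varepsilon)\sum_k\gamma_k(\Lambda_ku)+\langle l^*,u\rangle
$$

is a Slater problem of location type with infimum $0$. It is non-critical if $\varepsilon>0$.

If its dual value exceeds $-\infty$, there are $\bar p_k\in E^*$ with $\bar p_k\le(1+\varepsilon)\gamma_k$ and $\sum_k(\bar p_k-p_k)\circ\Lambda_k=0$. Varying $h$ gives $\bar p_k=p_k$ on $H$, and varying $y$ gives (3.1). ∎

**Remark 1.** Under (L$_0$), a feasible point $u$ of a Slater problem of location type is optimal if and only if there are continuous $p_\nu$ and $q\in-K^*$ such that $u$ minimizes $w$ on $Q$, $\langle q,Bu+f\rangle=0$, and

$$
\langle p_\nu,\Lambda_\nu u\rangle=\varphi_\nu(\gamma_\nu(\Lambda_\nu u))+\varphi_\nu^*(\gamma_\nu^*(p_\nu))\qquad(\nu\in I).
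$$

These are the conditions for equality in weak duality. For $\nu\in I_1$, the multipliers are finitely supported measures in Example 1 and simple functions in Example 2.

The necessity proof used arbitrary linear combinations of the variables. For comparable gauges, plain differences already suffice to test (L).

**Theorem 3.** *Let $\mathcal G$ be comparable and fix $1<\alpha<\infty$. The following are equivalent.*

*(i) $\mathcal G$ satisfies* (L).

*(ii) Every problem (M) with exponent $\alpha$ satisfies $\inf(\mathrm M)=\sup(\mathrm M^*)$.*

*(iii) There is a two-sided $1$-pairing.*

The main step is the following lemma.

**Lemma 2.** *Let $\mathcal G$ be comparable, let $1\le\alpha<\infty$ and $\kappa\ge1$, and let $F_0$ be a subspace of $F$. Suppose that every problem (M) with exponent $\alpha$ and $l_j^*\in F_0$ satisfies*

$$
\inf(\mathrm M)\le\hat S_\kappa(z)\qquad\text{for all }z\in\hat E^n. \tag{5.3}
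$$

*Then there is a $\kappa$-pairing which agrees with $\langle\cdot,\cdot\rangle$ on $F_0\times\hat E$.*

**Proof.** *Step 1: finite configurations.* Let $\delta>0$, and let $\Sigma\subset\hat E$, $\mathcal G_1\subset\mathcal G$ and $F_1\subset F_0$ be finite, with $0\in\Sigma$. It is claimed that there are $x_z\in E$ $(z\in\Sigma)$ with $x_z=z$ for $z\in\Sigma\cap E$ and

$$
\gamma(x_z-x_{z'})^\alpha-[\kappa\hat\gamma(z-z')]^\alpha<\delta,\qquad \pm\langle g,x_z-z\rangle<\delta \tag{5.4}
$$

for all $z,z'\in\Sigma$ with $z'\ne z$, all $\gamma\in\mathcal G_1$ and all $g\in F_1$.

Otherwise, by (H2), a convex combination of the left sides is at least $\delta$ for every choice of the free points $x_z$. In this combination replace each expression $\gamma(x_z-x_{z'})^\alpha$ by

$$
2^{\alpha-1}\big[\gamma(x_z-y)^\alpha+\gamma(y-x_{z'})^\alpha\big],
$$

with a new variable $y$ each time. The minimum over $y$ is attained at the midpoint and equals the original expression. The same holds for $\hat\gamma$.

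Now each pair of points carries at most one term, and the order in a difference can be reversed by reflecting the gauge. So a problem (M) with fixed points $\Sigma\cap E$ has been obtained. Its infimum exceeds by at least $\delta$ the value of $\hat S_\kappa$ at the points of $\Sigma\setminus E$ and the midpoints $(z+z')/2$. This contradicts (5.3).

*Step 2: passage to the limit.* Direct the tuples $(\Sigma,\mathcal G_1,F_1,\delta)$ by inclusion and by decreasing $\delta$. Fix an ultrafilter containing all tails. For $p\in E^\sharp$ and $z\in\hat E$, the numbers $\langle p,x_z\rangle$ are eventually bounded, by (5.4) with $z'=0$ and comparability. Denote their limit by $\beta_0(p,z)$.

The function $\beta_0$ is linear in $p$. It equals $\langle p,z\rangle$ if $z\in E$ or $p\in F_0$, and

$$
\beta_0(p,z)-\beta_0(p,z')\le\kappa\gamma^*(p)\hat\gamma(z-z')\qquad(\gamma\in\mathcal G). \tag{5.5}
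$$

*Step 3: linearization.* On every abelian group the bounded functions admit an invariant mean, that is, a positive, normalized and translation-invariant linear functional. Let $\mathfrak m$ and $\hat{\mathfrak m}$ be such means on $E$ and $\hat E$. By (5.5) one may define

$$
\beta_1(p,z)=\mathfrak m_{y\in E}\big[\beta_0(p,z+y)-\langle p,y\rangle\big].
$$

This function has all the properties of $\beta_0$ listed in Step 2. By invariance it also satisfies

$$
\beta_1(p,z+x)=\beta_1(p,z)+\langle p,x\rangle\qquad(x\in E). \tag{5.6}
$$

Now put

$$
\beta(p,z)=\hat{\mathfrak m}_{y\in\hat E}\big[\beta_1(p,z+y)-\beta_1(p,y)\big].
$$

Then $\beta$ is linear in $p$ and satisfies (3.2). By invariance it is additive in $z$. The additive function $t\mapsto\beta(p,tz)$ is bounded on $[-1,1]$ and hence linear. Finally, $\beta(p,z)=\langle p,z\rangle$ for $p\in F_0$, and by (5.6) also for $z\in E$. ∎

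**Proof of Theorem 3.** The implication (i) ⇒ (ii) follows from Theorem 2(b), or from weak duality if $\inf(\mathrm M)=-\infty$. The implication (ii) ⇒ (iii) follows from Lemmas 1 and 2 with $\kappa=1$ and $F_0=F$.

Assume (iii). Let $\varepsilon>0$ and $p_k,\gamma_k,H$ be given, and let $c^1,\dots,c^s$ be a basis of $\mathcal N$. For $\pi\in(E')^r$ put

$$
\Psi\pi=\Big(\Big(\sum_kc_k^t\pi_k\Big)_t,\ (\pi_k|_H)_k\Big),\qquad C=\{\Psi\pi\mid\pi_k\in E^*,\ \pi_k\le\gamma_k\}.
$$

Both $C$ and $\Psi p$ lie in $(E^*)^s\times(H')^r$. It has to be shown that $\Psi p\in(1+\varepsilon)C$.

Suppose the contrary. By comparability, the convex set $C$ is absorbent in its linear hull. So the algebraic Hahn-Banach theorem gives a linear functional $\zeta$ with $\zeta\le1$ on $C$ and $\zeta(\Psi p)>1$. Represent $\zeta$ by elements $z_t\in(E^*)'$ and $h_k\in H$, and put $d_k=\sum_tc_k^tz_t+h_k$. Then

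$$
\sum_k\hat\gamma_k(d_k)=\sup_C\zeta\le1.
$$

Hence all $d_k$ lie in $\hat E$. Since the $c^t$ are linearly independent, so do all $z_t$. The two-sided pairing now gives

$$
\zeta(\Psi p)=\sum_t\beta\Big(\sum_kc_k^tp_k,z_t\Big)+\sum_k\beta(p_k,h_k)=\sum_k\beta(p_k,d_k)\le\sum_k\hat\gamma_k(d_k)\le1,
$$

which is a contradiction. ∎

**Corollary.** *Non-critical Slater problems of location type have no duality gap in either of the following cases.*

*(a) $\mathcal G$ is comparable, and the Banach space associated with the seminorm $\max\{\gamma(x),\gamma(-x)\}$, $\gamma\in\mathcal G$, is reflexive.*

*(b) $\mathcal G=\{\gamma\}$, where $(E,\gamma)$ is a Banach space which is continuously embedded in $L^1(\mathbb T^d)$ and contains the trigonometric polynomials. Translations act on it isometrically and strongly continuously. The topology of $E$ is the weak topology defined by $C^\infty(\mathbb T^d)$ or by $C(\mathbb T^d)$.*

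**Proof.** (a) The dual of that Banach space is $E^\sharp$. Its subspace $F$ is norming, hence dense by reflexivity. The pairing of $F$ with $\hat E$ extends by continuity to a two-sided $1$-pairing.

(b) The Fejér operators $\sigma_k$ are contractions of finite rank and converge strongly to the identity. Thus $\gamma=\sup_k\gamma\circ\sigma_k$ is lower semicontinuous. For $p\in E^\sharp$, the functional $p\circ\sigma_k$ is a trigonometric polynomial. For $p\in E^*$ it converges uniformly to $p$, hence also in the norm $\gamma^*$. The limit of $\langle p\circ\sigma_k,z\rangle$ along a free ultrafilter is therefore a two-sided $1$-pairing. ∎

Case (b) covers $L^1$, $C^k$ and $W^{k,1}$. In these spaces the gauge is discontinuous and its unit ball is not compact.

It remains to measure the gap when duality fails. Consider nonexpansive maps from at most $m$ points of a metric space into a finite-dimensional normed space. Let $e(m,n)$ be the infimum of all $\kappa\ge1$ such that every such map has a $\kappa$-Lipschitz extension to any set of at most $n$ further points.

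One has $e(2,n)=1$. The theorems of Lee and Naor [14] and of Naor and Rabani [18] give, for large $m$ and with absolute constants $c_1,c_2>0$,

$$
c_1\sqrt{\log m}\le\sup_ne(m,n)\le c_2\frac{\log m}{\log\log m}. \tag{5.7}
$$

Their bounds concern arbitrary metric superspaces and Banach targets. Restricting the target to the span of the image and using compactness gives the form (5.7).

**Theorem 4.** *Fix $1\le\alpha<\infty$, and consider pure problems (M) with exponent $\alpha$.*

*(a) Let $\mathcal G$ be comparable and $\kappa\ge1$. Then $\inf(\mathrm M)\le\kappa^\alpha\sup(\mathrm M^*)$ holds for all these problems if and only if there is a $\kappa$-pairing.*

*(b) If $\mathcal G$ consists of one symmetric gauge on an arbitrary Hausdorff locally convex space, then*

$$
\sup(\mathrm M^*)\le\inf(\mathrm M)\le e(m,n)^\alpha\sup(\mathrm M^*). \tag{5.8}
$$

*The constant is sharp. For $1\le\kappa<e(m,n)$ there is such a problem in a metrizable space with $\inf(\mathrm M)\ge\kappa^\alpha$ and $\sup(\mathrm M^*)\le1$.*

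For a norm, the least $\kappa$ in (a) is the constant of local complementation of $E$ in $\hat E$ (cf. [12]).

**Proof.** (a) Necessity follows from Lemmas 1 and 2 with $F_0=\{0\}$. Conversely, Theorem 1 gives $p_\nu\in E^\sharp$ with $Dp=0$ and

$$
\inf(\mathrm M)=b(p)-\sum_\nu\varphi_\nu^*(\gamma_\nu^*(p_\nu)).
$$

For a $\kappa$-pairing $\beta$ and any $z\in\hat E^n$, bilinearity gives $b(p)=\sum_\nu\beta(p_\nu,\Delta_\nu z)$. By (3.2), $\inf(\mathrm M)\le\kappa^\alpha\hat S_1(z)$. Now apply Lemma 1.

(b) Take $z$ with $\hat S_1(z)=\sup(\mathrm M^*)$. After points at distance zero are identified, $\hat\gamma$ defines a metric on $\{a_1,\dots,a_m,z_1,\dots,z_n\}$. The $a_i$ are mapped isometrically into their span modulo the kernel of $\gamma$. For $\kappa>e(m,n)$, extend this map with Lipschitz constant $\kappa$ and lift the new values to $E$. The resulting points have objective value at most $\kappa^\alpha\hat S_1(z)$. This proves (5.8).

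For sharpness, take a nonexpansive map into a finite-dimensional space $X$ which has no $\kappa$-Lipschitz extension. Let $d$ denote the metric. Apply (H2) to the functions $(\|x_s-x_t\|/d(s,t))^\alpha$, where $s\ne t$ and at least one of the two points is new. This gives a convex combination which is at least $\kappa^\alpha$ for every extension $x$. It is the objective of a pure multifacility problem in $X$.

Choose a sequence $(g_k)$ in the unit ball of $X^*$ all of whose tails are dense. Put

$$
\iota x=(\langle g_k,x\rangle)_k,\qquad E=c_0+\iota X\subset\ell^\infty. \tag{5.9}
$$

Equip $E$ with coordinatewise convergence, and let $\gamma$ be the supremum norm. Its unit ball is closed, convex and absorbent. The dual $E^*$ consists of the finitely supported sequences, and $\gamma^*$ is the $\ell^1$-norm on it because $c_0\subset E$. Hence $\hat E=\ell^\infty$, and $\hat\gamma$ is the supremum norm.

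Transfer the fixed points to $E$ by the isometry $\iota$. For $c\in c_0$,

$$
\gamma(c+\iota x)\ge\limsup_k|\langle g_k,x\rangle|=\|x\|.
$$

Thus $c+\iota x\mapsto x$ is nonexpansive, and the infimum in $E$ equals that in $X$. It is at least $\kappa^\alpha$.

On the other hand, a real nonexpansive function $h$ on a subset extends nonexpansively by $t\mapsto\min_s[h(s)+d(s,t)]$. Applied to each coordinate, this gives a nonexpansive extension into $\ell^\infty$. Its value under $\hat S_1$ is at most $1$, so $\sup(\mathrm M^*)\le1$ by Lemma 1. ∎

**Example 3.** In (5.9) let $X$ be the Euclidean plane. Let $a_1,a_2,a_3$ be the images of the vertices of an equilateral triangle with side length $1$. The problem

$$
\inf_{x\in E}\ \big[\gamma(x-a_1)+\gamma(x-a_2)+\gamma(x-a_3)\big]
$$

satisfies all assumptions of [21: Theorem 2], and it has the Euclidean value $\sqrt3$.

In each coordinate take the midpoint of the smallest and the largest of the three values. This gives a point of $\ell^\infty$ at distance at most $\frac12$ from every $a_i$. By the triangle inequality, no point has a distance sum below $\frac32$. So Lemma 1 gives

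$$
\sup(\mathrm P^*)=\tfrac32<\sqrt3=\inf(\mathrm P).
$$

**Remark 2.** None of the following three restrictions in Theorem 2 can simply be dropped.

*Non-criticality.* The space $L^1(\mathbb T)$ with $E^*=C(\mathbb T)$ satisfies (L). It violates (L$_0$), since no continuous function of modulus at most $1$ attains the norm of $\operatorname{sign}\sin t$. The necessity proof of Theorem 2 then gives a critical problem with primal value $0$ and dual value $-\infty$.

*The form of the operators.* Suppose that $\gamma$ majorizes a discontinuous linear functional $\psi$. Take as control space $E$ with the additional seminorm $|\psi|$, mapped into $E$ by the identity. The problem $\inf_x[\gamma(x)+|\psi(x)-1|]$ has value $1$. The dual constraint $p_1+p_2\psi=0$, with $p_1\in E^*$ and $p_2\in\mathbb R$, forces $p=0$. So the dual value is $0$.

*Finite dimension of the state sets.* Let again $E=L^1(\mathbb T)$ and $E^*=C(\mathbb T)$. Choose a norm-bounded sequence $(a^k)$ in $E$ which tends to $\frac12\delta_0$ in the sense of measures and satisfies $\int_0^\pi a^k\ge1$. For example, concentrate mass $1$ just right of $0$ and mass $-\frac12$ just left of it. The measures

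$$
\tfrac12\delta_0+\sum_kt_k\big(a^k-\tfrac12\delta_0\big)\qquad\Big(t_k\ge0,\ \sum_kt_k\le1\Big)
$$

form a weak\* compact convex set. Its intersection $W$ with $E$ is closed and convex, and consists of the elements with $\sum_kt_k=1$. Hence $\inf_{a\in W}\|a\|_1\ge1$, while the dual value $\sup_{p\in C(\mathbb T),\,|p|\le1}\inf_{a\in W}\langle p,a\rangle$ is at most $\frac12$.

## 6. Conclusions and summary

The strong duality theorem of [21] was examined for gauges which need not be continuous. The following results were obtained.

1. Without a further assumption the theorem fails, even for an unconstrained problem with three fixed points.
2. For Slater problems of location type, distance constraints included, it holds exactly under (L$_0$). The non-critical problems among them are all free of a gap exactly under (L).
3. For comparable gauges, (L) is equivalent to a zero gap in all multifacility problems with linear terms and one fixed exponent $1<\alpha<\infty$. It is also equivalent to the existence of a two-sided $1$-pairing.
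4. For pure multifacility problems with one symmetric gauge, the estimate (5.8) holds in every Hausdorff locally convex space, and its constant is sharp.

It is left open whether Theorem 3 has an analogue for families which are not comparable, and whether dual attainment for the problems (M) alone implies (L$_0$).

## References

[1] Attouch, H. and H. Brezis: *Duality for the sum of convex functions in general Banach spaces.* In: Aspects of Mathematics and its Applications (ed.: J. A. Barroso). Amsterdam: North-Holland 1986, pp. 125–133.

[2] Benyamini, Y. and J. Lindenstrauss: *Geometric Nonlinear Functional Analysis*, Vol. 1. Providence: Amer. Math. Soc. 2000.

[3] Borwein, J. M., Burachik, R. S. and L. Yao: *Conditions for zero duality gap in convex programming.* arXiv:1211.4953.

[4] Boţ, R. I. and E. R. Csetnek: *Regularity conditions via generalized interiority notions in convex optimization: new achievements and their relation to some classical statements.* Optimization 61 (2012), 35–65.

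[5] Burachik, R. S. and V. Jeyakumar: *A new geometric condition for Fenchel's duality in infinite dimensional spaces.* Math. Programming 104 (2005), 229–233.

[6] Correa, R., Hantoute, A. and M. A. López: *Relaxation in infinite convex programming under Slater-type regularity conditions.* arXiv:2602.05457.

[7] Cuong, D. V., Mordukhovich, B. S., Nam, N. M. and G. Sandine: *Fenchel-Rockafellar theorem in infinite dimensions via generalized relative interiors.* arXiv:2104.13510.

[8] Dvoretzky, A., Wald, A. and J. Wolfowitz: *Relations among certain ranges of vector measures.* Pacific J. Math. 1 (1951), 59–74.

[9] Fan, K., Glicksberg, I. and A. J. Hoffman: *Systems of inequalities involving convex functions.* Proc. Amer. Math. Soc. 8 (1957), 617–622.

[10] González, M. and A. Martínez-Abejón: *Local dual spaces of a Banach space.* Studia Math. 147 (2001), 155–168.

[11] González, M. and A. Martínez-Abejón: *Local duality for Banach spaces.* Expo. Math. 33 (2015), 135–183.

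[12] Kalton, N. J.: *Locally complemented subspaces and $\mathcal L_p$-spaces for $0<p<1$.* Math. Nachr. 115 (1984), 71–97.

[13] Khanh, P. D., Khoa, V. V. H. and T. H. Mo: *Algebraic Farkas lemma and strong duality for perturbed conic linear programming.* arXiv:2601.10390.

[14] Lee, J. R. and A. Naor: *Extending Lipschitz functions via random metric partitions.* Invent. Math. 160 (2005), 59–95.

[15] Léonard, C.: *Convex minimization problems with weak constraint qualifications.* arXiv:0710.1463.

[16] Lindenstrauss, J.: *On nonlinear projections in Banach spaces.* Michigan Math. J. 11 (1964), 263–287.

[17] Makarychev, K. and Y. Makarychev: *Metric extension operators, vertex sparsifiers and Lipschitz extendability.* Israel J. Math. 212 (2016), 913–959.

[18] Naor, A. and Y. Rabani: *On Lipschitz extension from finite subsets.* Israel J. Math. 219 (2017), 115–161.

[19] Richter, H.: *Parameterfreie Abschätzung und Realisierung von Erwartungswerten.* Bl. Deutsch. Ges. Versicherungsmath. 3 (1957), 147–162.

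[20] Wanka, G., Boţ, R. I. and E. Vargyas: *Duality for location problems with unbounded unit balls.* European J. Oper. Res. 179 (2007), 1252–1265.

[21] Wanka, G. and U. Krallert: *Duality for optimal control-approximation problems with gauges.* Z. Anal. Anw. 18 (1999), 491–504.

[22] Wanka, G. and O. Wilfer: *Duality results for extended multifacility location problems.* Optimization 67 (2018), 1095–1119.

[23] Zălinescu, C.: *Convex Analysis in General Vector Spaces.* Singapore: World Scientific 2002.
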